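\documentclass[runningheads]{llncs}
\begin{document}
\title{A Short Proof that Backgammon with Adaptive Dice is EXPTIME-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Backgammon with Adaptive Dice is EXPTIME-Hard}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of Witter's theorem that it is EXPTIME-Hard to
decide whether a player can win generalized backgammon against an
unknown strategy and unknown dice rolls. As in the original proof, the
rolls are not random but follow a rule that reacts to the play. Our
rule is a single finite automaton, independent of the instance, and the
opponent may use any strategy. The reduction needs no variable or clause
gadgets: one periodic pattern of blocked points turns the board into a
queue.
\end{abstract}

\section{Introduction}
Backgammon is a race between two players whose pieces travel in
opposite directions along 24 points. Dice determine how far the pieces
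go, and each player can delay the other by blocking points and by
capturing lone pieces.

Chess and checkers on large boards have been known to be
EXPTIME-Complete since the 1980s \cite{fraenkel,robson}. Demaine asked
for the complexity of backgammon in 2001 \cite{demaine}, and the only
answer we know of is due to Witter \cite{witter}. The main theorem of
that paper is EXPTIME-Hardness when the player knows neither the
opponent's strategy nor the coming rolls. (The paper also treats two
variants with known rolls, which we do not revisit.) The proof reduces
from the formula game $G_6$ \cite{stockmeyer} and supplies rolls that
react to the play. It uses variable gadgets, clause gadgets, an update
procedure for each player, a procedure for refilling each player's
stacks, and a final run through the clauses followed by a race.

We prove the theorem in the same setting of adaptive rolls, which
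Section~\ref{sec:gen} makes precise. Any reduction faces two obstacles.
The first is that both players have many moves that it does not intend.
We keep one of the opponent's pieces captured throughout the simulation,
so he never has a choice and his blocking pieces act as permanent walls.
Between the walls, the player chooses only the order of her moves.

The second obstacle is that pieces only move forward, so a memory cell
at a fixed location must constantly be refilled. We let the memory move
instead. Each bit is one piece, and all of these pieces advance
together. The leading piece is read, captured, and entered again as a
new bit. This is a queue, and a queue with finite control can run a
Turing machine. The whole reduction is one kind of round, repeated.

Several devices come from \cite{witter}: unplayable ones as waiting
rolls, moves of two and three past blocked points, signaling by the
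choice of a piece, freezing a player who has a captured piece, and
reusing pieces through capture. Storing a tape in a queue is classical
(see the Post machines in \cite{manna}). Driving many tokens past fixed
obstacles with one signal, with two possible places per bit, also
appears in particle computation \cite{becker}.

Section~\ref{sec:gen} fixes the rules and the model of the dice.
Section~\ref{sec:exptime} contains the proof.

\section{Generalized Backgammon and its Dice}\label{sec:gen}
We use the generalization from \cite{witter}.

\begin{definition}[Generalized Backgammon]
Fix constants $h\ge 6$, $d\ge 2$ and $s\ge 6$. The game is played with
$d$ dice of $s$ sides on a line of points $1,\dots,n$. Player~1 (black,
she) moves right and her home is the last $h$ points. Player~2 (white,
he) moves left and his home is the first $h$ points. Each has $p$
pieces, where $p$ is polynomial in $n$.
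\end{definition}

The players roll in turn. A die showing $k$ moves one piece $k$ points
forward, and a repeated number gives extra moves of that number. As many
moves as possible must be made. A piece may not land on a point that is
\emph{blocked}, meaning that it holds two or more opposing pieces.
Landing on a single opposing piece \emph{captures} it and puts it on the
\emph{bar}. The bar acts as point $0$ for Player~1 and as point $n+1$
for Player~2. A player with pieces on the bar may move no others.

A player whose pieces are all home may \emph{bear off}. A die removes a
piece that it would carry exactly one step past the end of the board. A
larger die can remove a piece only if the player has none farther back.
The first player to bear off every piece wins. An infinite game is not a
win.

It remains to say which rolls Player~1 must be prepared for. The problem
statement in \cite{witter} leaves this implicit, and the proof there
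settles it: the reduction exhibits the rolls and lets them depend on the
play so far. We give this a name.

\begin{definition}[Dice Rule]
A dice rule assigns to each history of a game a nonempty set of rolls
that are permitted next. It is finite-state if this set is determined by
the state of one finite automaton, the same for all boards, which reads
only the following before each turn: the previous roll, whether any
piece moved on that roll, and the color and number (zero, one, or more)
of the pieces on each of the first ten and last ten points.
\end{definition}

The reduction in \cite{witter} tailors the dice rule to the formula and
prescribes Player~2's moves apart from his choice of variables. Ours
builds only a board. It uses one fixed finite-state rule, places no
restriction on Player~2, and leaves the adversarial choices to the
unknown rolls. In particular, our dice have constant memory, so the
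simulated tape must be kept on the board.

We make no hardness claim for fair dice or for the rule that always
permits every roll. The reduction in \cite{witter} does not treat these
either, since it analyzes only the rolls it supplies. For example,
repeated double fours would deadlock the black stack on point 1 of its
clause gadget with the blocking pieces on point 5.

\section{EXPTIME-Hardness}\label{sec:exptime}
We first define the problem with unknown strategy and unknown rolls
(USUR), and then the game that we simulate.

\begin{definition}[Backgammon USUR]
Fix a dice rule. The input is a generalized backgammon configuration,
listed point by point, with Player~1 to move. She learns each roll and
each opposing move only when it is made. The question is whether she has
a strategy that wins against every strategy of Player~2 and every
sequence of permitted rolls.
\end{definition}

\begin{definition}[Queue Game]
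Fix a control, which consists of a finite set $Q$ of states, a start
state, and a map $\delta:Q\times\{0,1\}\times\{0,1\}\to Q$. Each state
belongs to Player~1, belongs to the adversary, or is accepting. The
input is a binary word $w=w_{L-1}\cdots w_0$. In one step, the owner of
the current state $q$ chooses a bit $b$, the state becomes
$\delta(q,w_{L-1},b)$, and the word becomes $w_{L-2}\cdots w_0\,b$. The
question is whether Player~1 can force an accepting state.
\end{definition}

The Queue Game is an alternating Turing machine in different notation.
Lemma~\ref{lem:queue} below gives the routine translation, which shows
that the game is EXPTIME-Hard for one fixed control.

\begin{theorem}\label{thm:main}
For all constants $h\ge6$, $d\ge2$ and $s\ge6$, there is a finite-state
dice rule under which Backgammon USUR is EXPTIME-Hard.
\end{theorem}

\begin{proof}
We reduce from the Queue Game with the control of
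Lemma~\ref{lem:queue}, on words of length $L\ge h$. We take $d=2$ until
the last paragraph.

\paragraph{The board.}
Let $e=10L$ and $n=e+4$. The \emph{track} consists of the points
\[
0,\ 2,\ 5,\ 7,\ 10,\ 12,\ \dots,\ e-3,\ e,
\]
where $0$ is Player~1's bar. A word $w$ is represented by the following
configuration $B(w)$, shown in Figure~\ref{fig:board}.
\begin{itemize}
\item Player~2 has one piece on his bar, one piece on $e$, and two
pieces on each of the $6L+3$ points of $1,\dots,n-1$ that are off the
track. Thus $p=12L+8$.
\item Player~1 has $L$ \emph{runners}, with runner $i$ on point
$10i+5w_i$ for $0\le i<L$. Her other $p-L$ pieces are on point $n$.
\end{itemize}
The reduction outputs $B(w)$, which takes polynomial time.

\begin{figure}
\centering
\scriptsize
\setlength{\tabcolsep}{1.6pt}
\newcommand{\W}{$\times$}
\newcommand{\R}{$\bullet$}
\newcommand{\C}{$\circ$}
\begin{tabular}{l|*{24}{c}}
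point&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17&18&19&20&21&22&23&24\\
\hline
$B(01)$&\W&&\W&\W&\R&\W&&\W&\W&\R&\W&&\W&\W&&\W&&\W&\W&\C&\W&\W&\W&S\\
shifted&\W&&\W&\W&&\W&&\W&\W&&\W&&\W&\W&\R&\W&&\W&\W&\R&\W&\W&\W&S\\
$B(11)$&\W&&\W&\W&\R&\W&&\W&\W&&\W&&\W&\W&\R&\W&&\W&\W&\C&\W&\W&\W&S\\
\end{tabular}
\caption{A round with $b=1$, drawn for $L=2$. Here $\times$ is a white
pair, $\circ$ a single white piece, $\bullet$ a runner, and S the black
stack on $n$. The bar is not shown.}
\label{fig:board}
\end{figure}

Unless we say otherwise, Player~2 receives the roll $(1,1)$. He cannot
play it, because he has a piece on the bar and point $n$ is blocked.

Consider the numbers one, two and three for Player~1. A runner on $5j<e$
can play only the two, a runner on $5j+2$ can play only the three, and a
runner on $e$ can play none of them. For $k\in\{2,3\}$, a
\emph{$k$-sweep} gives her the roll $(k,1)$ repeatedly, up to and
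including the first turn on which she cannot move. So long as she cannot
bear off, a sweep moves every runner that can play $k$ exactly once and
moves nothing else. She chooses only the order.

\paragraph{One round.}
The dice rule stores the state $q$ of the control, initially the start
state. Suppose that the board is $B(w)$, Player~1 is to move, and $q$ is
not accepting. The rule simulates one step as follows. Runner $0$ gets
no farther than point $15$ during the round, so it stays outside her
home and she cannot bear off.
\begin{enumerate}
\item \emph{Read.} The rule records $a=w_{L-1}$, which is $1$ exactly
when point $e-5=n-9$ is occupied.

\item \emph{Shift.} The rule performs a 2-sweep, a 3-sweep, a 2-sweep
and a 3-sweep. Each runner $i<L-1$ advances ten points, to
$10(i+1)+5w_i<e$. Runner $L-1$ reaches $e$, captures the white piece
there, and stops. Player~2 now has two pieces on the bar.

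\item \emph{Capture.} Player~2 receives $(5,1)$. He must enter a piece
on $n+1-5=e$, which captures the runner. He cannot play the one, because
his second piece is still on the bar and $n$ is blocked. His pieces now
stand as they did at the start of the round.

\item \emph{Write.} To write $b=0$, the rule gives Player~1 the roll
$(1,1)$, and the captured runner stays on point $0$. To write $b=1$, it
gives her $(5,1)$, and her only move is to enter that runner on point
$5$. Player~2 then receives $(1,1)$, and the rule replaces $q$ by
$\delta(q,a,b)$.
\end{enumerate}
The board is now $B(w_{L-2}\cdots w_0\,b)$, with Player~1 to move.

The bit $b$ is chosen as follows. If $q$ belongs to the adversary, the
rule permits both rolls in Step~4. If $q$ belongs to Player~1, it takes
$b=1$ exactly when she began the first 3-sweep by moving runner $0$. All
$L$ runners can move on that turn, so both values are available to her.
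The rule sees her choice, since runner $0$ is then on point $2$ or $7$
and all other runners are beyond point $10$.

\paragraph{The finish.}
Once $q$ is accepting, Player~1 receives $(5,5)$ on every turn. Her
runners stand on multiples of five, and none of these points is blocked.
So the runners move to $e$ and are borne off, as $e+5=n+1$. Only after
that can a five remove a piece from $n$. Hence $n$ stays blocked, and
Player~2 stays frozen, until she has at most one piece left. If he has a
turn while exactly one is left, the rule gives him $(2,2)$. With this
roll he can neither land on $n$ nor bear off all $p$ of his pieces, and
she wins on her next turn.

\paragraph{Correctness.}
The rule stores only $q$, $a$, $b$, its place in the procedure and its
latest observation, so it is finite-state. (Its behavior on observations
that cannot arise above is arbitrary.) Whatever legal moves the players
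make, each round performs one step of the Queue Game. Player~1 chooses
$b$ in her own states. In the adversary's states the dice may choose
either value, and she sees it before the next round. She wins if an
accepting state is reached, and otherwise she never bears off a piece. A
winning strategy for her in either game therefore gives one in the
other.

Finally, if $d>2$, let the extra dice repeat the second number of each
roll above. During a round this adds only unplayable ones. In the finish
it also adds fives for Player~1 and a constant number of twos for
Player~2. The argument is unchanged once $L$ exceeds that constant.
\qed
\end{proof}

It remains to translate Turing machines into the Queue Game. We use the
theorem of Chandra, Kozen and Stockmeyer \cite{chandra} that every
language in EXPTIME is accepted by an alternating Turing machine in
polynomial space. To avoid confusion with the board, we call a
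configuration of the machine a \emph{snapshot}. The machine accepts if a
player who picks the successors of existential snapshots can force an
accepting snapshot against an adversary who picks the successors of
universal ones.

\begin{lemma}\label{lem:queue}
There is a control for which the Queue Game is EXPTIME-Hard, even on
words longer than any given constant.
\end{lemma}

\begin{proof}
Fix an alternating polynomial-space machine $M$ for an EXPTIME-Complete
language. We may assume that $M$ has one tape, that its start state is
not accepting, and that every non-accepting snapshot has two successors,
possibly equal, numbered $0$ and $1$. (A rejecting snapshot is its own
successor.) Given an input $x$, pad the tape to a sufficiently large
polynomial length. Write a snapshot as the tape contents, with the state
attached to the scanned cell, followed by an end marker. Encode the
symbols by bit blocks of a fixed length. All snapshots then have the
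same length, which we call $L-1$. The input word is $0C_0$, where $C_0$
is the initial snapshot.

The control works in passes of $L$ steps. A pass starts from a word
$cC$, where $c$ is a bit and $C$ is a snapshot. First the adversary
appends a bit $c'$ while $c$ leaves. Then Player~1 appends a string $C'$
while $C$ leaves. The control thus reads $C$ and $C'$ side by side, and
the end marker of $C$ tells it when the pass is over. It checks that
$C'$ is a successor of $C$, and that it is successor $c'$ if $C$ is
universal. Finite memory suffices, because each successor agrees with
$C$ outside the three cells around the head and is determined there by
those cells. If the check fails, the control enters a non-accepting
state that it never leaves. Otherwise it accepts if $C'$ is accepting,
and starts a new pass from $c'C'$ if not.

So Player~1 can win only by writing a computation of $M$, in which she
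makes the existential choices and the adversary makes the universal
ones. She can force an accepting state exactly when $M$ accepts $x$.
\qed
\end{proof}

\section{Conclusion}
Under one fixed finite-state dice rule, a periodic backgammon board acts
as a queue, and this alone makes Backgammon USUR EXPTIME-Hard.

Witter also asks for an upper bound, given that games can go on forever
\cite{witter}. Under any finite-state rule, Backgammon USUR is a
reachability game whose vertices record a configuration, the player to
move, a state of the automaton and a roll. There are exponentially many
vertices, and working backward from the won positions solves the game in
time polynomial in their number. The problem in Theorem~\ref{thm:main}
is therefore EXPTIME-Complete. Whether hardness persists when every roll
is always permitted, or when the dice are fair, is a question we leave
open.

\begin{thebibliography}{8}
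\bibitem{becker}
Becker, A., Demaine, E.D., Fekete, S.P., McLurkin, J.: Particle
computation: Designing worlds to control robot swarms with only global
signals. arXiv:1402.3749 (2014)

\bibitem{chandra}
Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. Journal of
the ACM \textbf{28}(1), 114--133 (1981)

\bibitem{demaine}
Demaine, E.D.: Playing games with algorithms: Algorithmic combinatorial
game theory. In: Mathematical Foundations of Computer Science,
pp.~18--33. Springer (2001)

\bibitem{fraenkel}
Fraenkel, A.S., Lichtenstein, D.: Computing a perfect strategy for
$n\times n$ chess requires time exponential in $n$. In: International
Colloquium on Automata, Languages, and Programming, pp.~278--293.
Springer (1981)

\bibitem{manna}
Manna, Z.: Mathematical Theory of Computation. McGraw-Hill (1974)

\bibitem{robson}
Robson, J.M.: $N$ by $N$ checkers is Exptime complete. SIAM Journal on
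Computing \textbf{13}(2), 252--267 (1984)

\bibitem{stockmeyer}
Stockmeyer, L.J., Chandra, A.K.: Provably difficult combinatorial games.
SIAM Journal on Computing \textbf{8}(2), 151--174 (1979)

\bibitem{witter}
Witter, R.T.: Backgammon is hard. arXiv:2106.16172 (2021)
\end{thebibliography}
\end{document}
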